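\documentclass[onecolumn,amsmath,amssymb]{revtex4-1}

\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Eref}[1]{Eq.~(\ref{#1})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{{\mathsf T}}

\begin{document}

\title{Isolated eigenvalue and frustration of partially annealed interactions\\
in the zero-field Sherrington-Kirkpatrick model}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The Gaussian Sherrington-Kirkpatrick model in zero field is studied with its
interaction matrix weighted by a real power $n>0$ of the partition function.
All temperatures are covered, including those with broken replica symmetry,
except for the points of phase coexistence at $n>1$. It is proved that exactly
one eigenvalue leaves the semicircle in the spin-glass phase and that none does
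in the paramagnetic phase. The eigenvalue is $\theta+1/\theta$, where $\theta$
is the inverse temperature $\beta$ times the integral of the Parisi order
parameter. Up to exponentially small probability, an equilibrium configuration
has squared overlap $(\theta-1/\theta)/(n\beta)$ with the eigenvector. Thus,
for $\beta>1$, arbitrarily weak partial annealing writes a single pattern into
the interactions. The decomposition of an equilibrium configuration over the
whole spectrum is also obtained, and it determines the order parameter. It
gives the limit of the mean frustration of triangles with no assumption of
replica symmetry.
\end{abstract}

\maketitle

\section{Introduction}

A spin glass has two kinds of variables, the spins and the interactions
between them. In the quenched theory the interactions are drawn once and never
respond to the spins. In models of learning and of evolution they do respond,
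on a much longer time scale. Partial annealing \cite{PCS,DFM} describes this
situation by giving the spins a temperature $T_S$ and the interactions a
temperature $T_J$. The bare distribution of the interactions is then multiplied
by $Z^n$, where $Z$ is the partition function of the spins and $n=T_S/T_J$.

The purpose of the construction is to learn what the selected interactions look
like. Simulations of evolving spin systems produce interactions with little
frustration, which lead the spins toward one pattern \cite{SHK}. Dotsenko,
Franz and M\'ezard \cite{DFM} related the frustration to the replica order
parameter. Sakata and Hukushima \cite{SH} computed it for a coupled mean-field
model under the replica-symmetric (RS) ansatz, and found that the interactions
change their character at the transition of the spins. These calculations rest
on the replica method, and they concern averages over short loops. They leave
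open whether a single sample of the interactions contains a pattern, how many
patterns it contains, and how they are related to the many equilibrium states
that exist when replica symmetry is broken.

The rigorous theory has concentrated on the free energy. For the
Sherrington-Kirkpatrick (SK) model the growth rate of the $n$th moment of $Z$
is known for all $n\ge0$ \cite{Guerra,Tal06,Tal07,CM,CGKLM}. Recent work
describes the optimal order parameter \cite{Lopatto,Pei}, the overlaps of the
quenched model \cite{AL}, and the Thouless-Anderson-Palmer states at unusually
large values of $Z$ \cite{Boursier,PeiTAP}. The spectrum of the selected
interactions is understood in two situations. For integer $n$ the ensemble is a
mixture of rank-$n$ deformations of a Gaussian matrix, to which the theory of
spiked matrices applies \cite{BBP,BGN}. For spherical spins $Z$ is a function
of the eigenvalues alone. The detachment of eigenvalues in such settings is
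discussed in Refs.~\cite{FK,Tulinski}. Neither simplification is available for
Ising spins and non-integer $n$, and in particular for $0<n<1$, where replica
symmetry breaking occurs.

In this paper we treat the Gaussian SK model in zero field for every real $n>0$
and every temperature, apart from coexistence points at $n>1$. We prove that
the interaction matrix has exactly one isolated eigenvalue in the spin-glass
phase and none outside it. We find this eigenvalue, and we show that all
equilibrium states have the same overlap, up to sign, with its eigenvector
(Theorems~\ref{thm:phase} and \ref{thm:outlier}). The proof passes through the
distribution of an equilibrium configuration over all eigenvectors, which we
obtain for the quenched model as well (Theorem~\ref{thm:nu}). That distribution
also gives the frustration (Theorem~\ref{thm:frust}). No perturbation of the
Hamiltonian appears in the statements.

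The tools are Guerra's sum rule \cite{Guerra}, an identity of
Ghirlanda-Guerra type \cite{GG}, and the loop equations of random matrix theory
\cite{AGZ}. The identification of the phase boundary also needs an inequality
on the first plateau of the order parameter. Related properties of plateaus are
established in Refs.~\cite{Lopatto,Pei}; we give an independent proof of the
one used here. At $n=0$, the pressure of orthogonally invariant models obtained
in Ref.~\cite{OAI} may offer another route to Theorem~\ref{thm:nu}.

Section~\ref{sec:model} defines the model and constructs an auxiliary ensemble
in which the overlaps are known. Section~\ref{sec:results} contains the
theorems and their proofs. Section~\ref{sec:summary} summarizes them and
discusses their limits.

\section{Model and interpolation method}
\label{sec:model}

\subsection{Model and order parameter}

Let $J$ be a real symmetric $N\times N$ matrix with bare distribution
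$P_0(dJ)\propto\exp(-N\tr J^2/4)\,dJ$. Its off-diagonal entries have variance
$1/N$, and its diagonal does not affect the spins. We write $[\cdots]_0$ for
the bare average and $\|J\|$ for the operator norm. The eigenvalues are
$\lambda_1\ge\dots\ge\lambda_N$, and $v$ is a unit eigenvector for $\lambda_1$.
For $\beta=1/T_S>0$ and $n\ge0$, the joint distribution of the interactions and
the spins $\sigma\in\{-1,1\}^N$ is
\begin{equation}
\mathbb P_n(dJ,\sigma)=\frac{Z(J)^nP_0(dJ)}{[Z^n]_0}\,
\frac{e^{\beta\sigma\cdot J\sigma/2}}{Z(J)},\qquad
Z(J)=\sum_\sigma e^{\beta\sigma\cdot J\sigma/2}.
\end{equation}
This is the limit of the model of Ref.~\cite{SH} in which only the spin-glass
subsystem is present. We say that $F_N\to x$ \emph{exponentially} if for every
$\tau>0$ there is $c>0$ such that $\mathbb P_n(|F_N-x|>\tau)\le e^{-cN}$ for
large $N$. Constants may depend on $\beta$ and $n$.

For a bounded function $\zeta\ge0$ on $[0,1]$, let $\Phi$ solve
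\begin{equation}
\Phi_t+\frac{\beta^2}{2}\big(\Phi_{xx}+\zeta(t)\Phi_x^2\big)=0,\qquad
\Phi(1,x)=\log2\cosh x,
\label{pde}
\end{equation}
and put ${\cal P}(\zeta)=\Phi(0,0)-\frac{\beta^2}{2}\int_0^1t\zeta(t)\,dt$.
Let $\varphi_N=(nN)^{-1}\log[Z^n]_0$, read as $N^{-1}[\log Z]_0$ at $n=0$. We
use the known result that $\varphi_N\to\varphi(\beta,n)={\cal P}(\zeta)$, with
the following order parameter $\zeta$.

For $0\le n<1$, $\zeta$ is the unique minimizer of ${\cal P}$ among the
distribution functions of probability measures on $[0,1]$ with $\zeta(0)\ge n$
\cite{Tal06,Tal07,CM,AC2}; see also Theorem~2.1 of Ref.~\cite{CGKLM}. On
distribution functions, ${\cal P}$ is Lipschitz for the $L^1$ distance
\cite{Guerra}. For $n=1$, $\zeta\equiv1$. For $n>1$ \cite{Tal07}, $\zeta=n$ on
$[0,q)$ and $\zeta=1$ on $[q,1]$, where $q$ maximizes
\begin{equation}
\frac1n\log\int Dx\,\big(2\cosh\beta\sqrt q\,x\big)^n
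+\frac{\beta^2}{4}\big(1-2q-(n-1)q^2\big)
\label{RS}
\end{equation}
and $Dx$ is the standard Gaussian measure.

\emph{For $n>1$ we assume throughout that this maximizer is unique.}
Differentiation of \Eref{RS} at fixed $\beta^2q$ shows that this holds exactly
when $\varphi$ is differentiable in $\beta$, and then
\begin{equation}
\partial_\beta\varphi=\frac\beta2\big(1+(n-1)q^2\big).
\label{dbeta}
\end{equation}
By convexity, at most countably many $\beta$ are excluded for each $n>1$. No
temperature is excluded for $n\le1$.

The results are expressed through
\begin{equation}
\chi(t)=\int_t^1\zeta(r)\,dr,\qquad \theta=\beta\chi(0).
\end{equation}
For an RS order parameter, $\theta=\beta(1+(n-1)q)$. We denote by
$s=s(z)=(z-\sqrt{z^2-4})/2$ the Stieltjes transform of the semicircle law. It
satisfies $z=s+1/s$ and $|s|<1$ off $[-2,2]$.

\subsection{An auxiliary ensemble}

To show that an event $B$ is exponentially unlikely, we suppose that it is not.
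We then build an ensemble that stays close to $B$ and in which averages can be
computed. For a set $B$ of pairs $(J,\sigma)$, put
\[
d(J,\sigma)=\min\big(1,\ \inf\{\|J-J'\|:(J',\sigma)\in B\}\big).
\]
This function is $1$-Lipschitz for the operator norm. Its gradient in $J$
therefore exists almost everywhere and has trace norm at most one.

Choose $k\ge0$, overlaps $0=q_{-1}\le q_0\le\dots\le q_{k+1}=1$, and positive
numbers $\zeta_0,\dots,\zeta_k$. Put $\zeta_{k+1}=1$ and
$\omega_l=\zeta_{l+1}-\zeta_l$ for $0\le l\le k$. Let $\hat\zeta$ be the step
function equal to $\zeta_l$ on $[q_{l-1},q_l)$. We shall always have
$\zeta_l\le\max(n,1)$ and $\sum_l|\omega_l|\le\max(n,1)$. With independent
standard Gaussian vectors $g_0,\dots,g_k$ and bounded parameters
$b,h_l,\varepsilon\ge0$, define
\begin{equation}
{\cal H}=\frac b2\,\sigma\cdot J\sigma+\sum_{l=0}^k\sqrt{h_l}\,g_l\cdot\sigma
-N\varepsilon\,d(J,\sigma).
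\end{equation}
Following Guerra, set $X_k=\log\sum_\sigma e^{\cal H}$ and
$X_{l-1}=\zeta_l^{-1}\log E_{g_l}e^{\zeta_lX_l}$. The last average, at $l=0$,
is taken over both $g_0$ and $J\sim P_0$. Put $\Psi=X_{-1}/N$. By H\"older's
inequality, $\Psi$ is convex in each of $b$, $\sqrt{h_l}$ and $\varepsilon$.

The auxiliary ensemble is the law of $(J,g_0,\dots,g_k,\sigma)$ with density
\begin{equation}
e^{{\cal H}-X_k}\prod_{l=0}^ke^{\zeta_l(X_l-X_{l-1})}
=\exp\Big({\cal H}-\sum_{l=0}^k\omega_lX_l-\zeta_0X_{-1}\Big)
\label{density}
\end{equation}
with respect to the Gaussian and counting measures. Its expectation is $\E$,
and $\E_l$ is the conditional expectation given $(J,g_0,\dots,g_l)$. The
derivative of $X_l$ in a parameter, or in one of these variables, is $\E_l$ of
the derivative of ${\cal H}$. Define
\[
m_l=\E_l\sigma,\quad M_l=\E_l\sigma\sigma^\T,\quad
Y_l=\sigma-\sum_{j=l}^k\omega_jm_j,\quad
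\Lambda=\sigma\sigma^\T-\sum_{j=0}^k\omega_jM_j .
\]
Gaussian integration by parts in \Eref{density} gives, for a vector $F$ and a
matrix $A$ depending on $(J,g,\sigma)$,
\begin{align}
\E\,g_l\cdot F&=\E\operatorname{div}_{g_l}F+\sqrt{h_l}\,\E\,Y_l\cdot F,
\label{ibpg}\\
\E\tr JA&=\frac2N\E\sum_\alpha\tr(e_\alpha\partial_\alpha A)
+\frac bN\E\tr\Lambda A+\E\tr\Xi A .
\label{ibpJ}
\end{align}
Here $(e_\alpha)$ is an orthonormal basis of the symmetric matrices, and
$\Xi=-2\varepsilon(\nabla d-\sum_l\omega_l\E_l\nabla d)$ has trace norm at most
$C\varepsilon$. Since $|Y_l|\le C\sqrt N$, the choice $F=g_l$ gives
$\E|g_l|^2\le CN$.

Let $R_l=\sigma\cdot\sigma'/N$, where $\sigma'$ is drawn independently from the
conditional law of $\sigma$ given $(J,g_0,\dots,g_l)$. Put
$r_l=(\E(R_l-q_l)^2)^{1/2}$. Two special cases of the identities above are
\begin{equation}
\frac{\E\,g_l\cdot\sigma}{N}=\sqrt{h_l}\Big(1-\sum_{j\ge l}\omega_j\E R_j\Big),
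\qquad
\frac{\E\,\sigma\cdot J\sigma}{N}=b\Big(1-\sum_j\omega_j\E R_j^2\Big)
+O(\varepsilon).
\label{first}
\end{equation}

\begin{lemma}
\label{lem:apriori}
Fix $\kappa>0$, and let $K_\kappa$ be the number of eigenvalues outside
$[-2-\kappa,2+\kappa]$. Under $\mathbb P_n$ and under the auxiliary ensembles,
all moments of $\|J\|$ and $K_\kappa$ are bounded in $N$. For a suitable $C_0$,
both quantities are at most $C_0$ with probability at least $1-e^{-N}$. The
empirical law of the eigenvalues lies outside a fixed neighborhood of the
semicircle law with exponentially small probability.
\end{lemma}

\begin{proof}
The logarithm of the density of $J$ with respect to $P_0$ is $CN$-Lipschitz for
the operator norm. The density is therefore at most $e^{CN(1+\|J\|)}$, and an
event $A$ has probability at most $e^{C'N}P_0(A)^{1/2}$. Under $P_0$,
deviations of the empirical law have speed $N^2$ \cite{AGZ}. The Frobenius
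distance from $J$ to the set $\{\|J\|\le2+\kappa/2\}$ has median zero for large
$N$. By Gaussian concentration it exceeds $t$ with probability at most
$e^{-Nt^2/4}$. This distance bounds both $\|J\|-2-\kappa/2$ and
$\kappa\sqrt{K_\kappa}/2$.
\end{proof}

\begin{lemma}
\label{lem:aux}
Let $n\ge0$, and suppose that $\log\mathbb P_n(B_N)=o(N)$ along a sequence of
$N$. The parameters of the auxiliary ensemble for $B=B_N$ can be chosen so
that, along this sequence, $b\to\beta$, $\zeta_0\to n$, $\hat\zeta\to\zeta$ in
$L^1$, and
\begin{equation}
\E d\to0,\qquad \sum_l|\omega_l|r_l\to0,\qquad
\max_l\Big(h_l+\frac{\varepsilon^2}{h_l}+\frac1{Nh_l}\Big)\to0.
\label{good}
\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta=\eta_N\to0$, with $1/\eta$ an integer, so slowly that
\[
\eta\ge N^{-1/4},\qquad \eta\ge|\varphi_N-\varphi|,\qquad
N\eta^3\ge|\log\mathbb P_n(B_N)|.
\]
Take $\varepsilon=\eta^{3/4}$. Take $\zeta_0=n$ if $n>0$, and $\zeta_0=\eta$ if
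$n=0$. We first note that
\begin{equation}
\Psi\ge\varphi-C\eta\qquad\text{when $b=\beta$ and all $h_l=0$.}
\label{lower}
\end{equation}
Indeed, let $p(J)$ be the Gibbs probability that $(J,\sigma)\in B_N$. Then
$e^{\zeta_0N\Psi}\ge[(Zp)^{\zeta_0}]_0$. For $n>0$ this is at least
$[Z^n]_0\,\mathbb P_n(B_N)^{\max(n,1)}$. For $n=0$, Gaussian concentration
gives $P_0(\log Z<N(\varphi-2\eta))\le e^{-cN\eta^2}\le\mathbb P_0(B_N)/2$.
Since $p^\eta\ge p$, the lower bound is then
$e^{\eta N(\varphi-2\eta)}\mathbb P_0(B_N)/2$. This proves \Eref{lower}. We
also have, by convexity in $\varepsilon$,
\begin{equation}
0\le\varepsilon\,\E d\le\Psi|_{\varepsilon=0}-\Psi .
\label{near}
\end{equation}

\emph{Case $n<1$.} Let $k=1/\eta-2$ and $q_l=(l+1)\eta$. For $1\le l\le k$ let
$\zeta_l=\max(\zeta_0,\zeta(q_{l-1}))$. Then $\omega_l\ge0$ and
$\|\hat\zeta-\zeta\|_1\le C\eta$. Consider Guerra's interpolation
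$b=\beta\sqrt{1-\delta}$, $h_l=\delta\beta^2\eta$, and put
\[
\hat\Psi(\delta,\varepsilon)=\Psi-\frac{\delta\beta^2}{4}
\Big(2q_k-1-\sum_l\omega_lq_l^2\Big).
\]
Equation~(\ref{first}) gives the sum rule
\begin{equation}
\partial_\delta\hat\Psi=\frac{\beta^2}{4}\sum_l\omega_lr_l^2+O(\varepsilon).
\label{sumrule}
\end{equation}
The error is uniform for $\delta\le1/2$, and it is absent for all $\delta<1$
when $\varepsilon=0$. At $\delta=1$, $\varepsilon=0$ the sites decouple, and
the recursion for $X_l$ is the Cole-Hopf solution of \Eref{pde}. This gives
$\hat\Psi(1,0)={\cal P}(\hat\zeta)$. Hence
\[
\hat\Psi(\delta,\varepsilon)\le\hat\Psi(\delta,0)\le{\cal P}(\hat\zeta)
\le\varphi+C\eta,\qquad \hat\Psi(0,\varepsilon)\ge\varphi-C\eta .
\]
Integrate \Eref{sumrule} from $0$ to $\delta_1=\eta^{1/4}$. There is
$\delta\in[\delta_1/2,\delta_1]$ at which
$\sum_l\omega_lr_l^2\le C(\eta/\delta_1+\varepsilon)$, and so
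$\sum_l\omega_lr_l\to0$. The sum rule also gives
$\hat\Psi(\delta,\varepsilon)\ge\varphi-C\eta-C\varepsilon\delta_1$. By
\Eref{near}, $\E d\le C(\eta/\varepsilon+\delta_1)\to0$. Finally, $h_l$ is of
order $\eta^{5/4}$, which gives the last part of \Eref{good}.

\emph{Case $n\ge1$.} Take $k=0$, $b=\beta$ and $h_0=x^2$, with
$x\in[\sqrt\eta,2\sqrt\eta]$ still to be chosen. Take $q_0=q$ if $n>1$ and
$q_0=0$ if $n=1$. The last part of \Eref{good} holds. By \Eref{first},
$|\partial_x\Psi|\le Cx$, so the field changes $\Psi$ by $O(\eta)$.
Equations~(\ref{lower}) and (\ref{near}) give $\E d\le C\eta/\varepsilon\to0$.
If $n=1$ then $\omega_0=0$, and nothing remains to be proved.

Let $n>1$. We have
\[
N\partial_x^2\Psi=\E\big(g_0\cdot\sigma-\E_0\,g_0\cdot\sigma\big)^2
+n\Var(\E_0\,g_0\cdot\sigma)\ge\Var(g_0\cdot\sigma).
\]
By integration in $x$, we can choose $x$ with $\Var(g_0\cdot\sigma)\le CN$.
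Then $g_0\cdot\sigma/(Nx)$ has vanishing variance. The density of
$(J,g_0,\sigma,\sigma')$ is proportional to
$\exp({\cal H}(\sigma)+{\cal H}(\sigma')+(n-2)X_0)$. Integration by parts in
$g_0$ therefore gives
\[
o(1)=\E\Big[\frac{g_0\cdot\sigma}{Nx}(R_0-\E R_0)\Big]
=\Var R_0+(n-2)\Var\frac{\sigma\cdot m_0}{N}\ge\min(1,n-1)\Var R_0 .
\]
Here we used that $\sigma\cdot m_0/N$ is a conditional expectation of $R_0$.

Keep $x$ and $\varepsilon$ fixed and regard $\Psi$ as a convex function of $b$.
It is at most $\varphi(b,n)+o(1)$ for each $b$, and it tends to
$\varphi(\beta,n)$ at $b=\beta$. Its derivative at $\beta$ thus tends to
\Eref{dbeta}, and \Eref{first} gives $\E R_0^2\to q^2$. Since
$\E R_0=\E|m_0|^2/N\ge0$, we conclude that $r_0\to0$.
\end{proof}

The next lemma returns us to the original model.

\begin{lemma}
\label{lem:transfer}
Let $F_N=\sigma\cdot f(J)\sigma/N$ with $f$ bounded and continuous, or let
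$F_N=\tr f(J)$ with $f$ smooth and compactly supported in $\{|\lambda|>2\}$.
Suppose that $\E F_N\to x$ for every sequence of ensembles given by
Lemma~\ref{lem:aux}. Then $F_N\to x$ exponentially.
\end{lemma}

\begin{proof}
In the second case choose $\kappa$ so that $f$ vanishes on
$[-2-3\kappa,2+3\kappa]$; in the first, take $\kappa=1$. Suppose that the
conclusion fails. By Lemma~\ref{lem:apriori} there are $\tau>0$ and a sign such
that
\[
B_N=\{\pm(F_N-x)>\tau,\ \|J\|\le C_0,\ K_\kappa\le C_0\}
\]
has probability $e^{-o(N)}$ along a sequence. Apply Lemma~\ref{lem:aux}. With
probability tending to one in the auxiliary ensemble, there is
$(J',\sigma)\in B_N$ with $\|J-J'\|=o(1)$. Then
$F_N(J,\sigma)-F_N(J',\sigma)=o(1)$. This follows from polynomial approximation
of $f$ in the first case and from Weyl's inequality in the second. Since $F_N$
is bounded in $L^2$, we get $\liminf\pm(\E F_N-x)\ge\tau$, a contradiction.
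\end{proof}

\section{Results}
\label{sec:results}

\subsection{Equilibrium configurations in the eigenbasis}

A configuration $\sigma$ defines a probability measure on the spectrum. It
gives to each eigenvalue the squared projection of $\sigma/\sqrt N$ on the
eigenvector. This measure has a deterministic limit.

\begin{theorem}
\label{thm:nu}
Let $\beta>0$ and $n\ge0$, with a unique maximizer in \Eref{RS} if $n>1$.
There is a compactly supported probability measure $\nu$ such that, for large
$|z|$,
\begin{equation}
\int\frac{\nu(d\lambda)}{z-\lambda}
=\int_0^1\frac{s(z)}{\big(1-\beta\chi(t)s(z)\big)^2}\,dt .
\label{nu}
\end{equation}
For every continuous $f$, $\sigma\cdot f(J)\sigma/N\to\int f\,d\nu$
exponentially.
\end{theorem}

\begin{proof}
We work in a sequence of ensembles from Lemma~\ref{lem:aux}. At least one
exists, because $B_N$ may be the whole space. All errors below are uniform in
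$l$. Fix $z$ with large imaginary part, and let $G=(z-J)^{-1}$. For
$0\le l\le k+1$ put
\[
S_l=1-\sum_{j=l}^k\omega_jq_j,\qquad T_l=\frac1N\E\,Y_l\cdot G\sigma ,
\]
where $Y_{k+1}=\sigma$. We want the limit of $T_{k+1}$. Note that
$T_{j+1}-T_j=\omega_j\E\,m_j\cdot G\sigma/N$.

For $l\le k$ let $D_l=g_l\cdot\sigma/(N\sqrt{h_l})$. By \Eref{ibpg},
\[
\E(D_l-S_l)^2=\E\Big[(D_l-S_l)\Big(\frac{\sigma\cdot Y_l}{N}-S_l\Big)\Big]
+\frac1{Nh_l}.
\]
The $L^2$ norm of $\sigma\cdot Y_l/N-S_l$ is at most $\sum_j|\omega_j|r_j$.
Hence $D_l-S_l\to0$ in $L^2$.

Apply \Eref{ibpJ} to $A=G\sigma g_l^\T/(N\sqrt{h_l})$. We use $JG=zG-1$,
$\partial_\alpha G=Ge_\alpha G$ and
$\sum_\alpha e_\alpha Ge_\alpha=(G+\tr G)/2$. The result is
\begin{equation}
\frac{\E\big[(z-N^{-1}\tr G)\,g_l\cdot G\sigma\big]}{N\sqrt{h_l}}
=\E D_l+\frac{b\,\E\,g_l\cdot\Lambda G\sigma}{N^2\sqrt{h_l}}
+O\Big(\frac{\varepsilon+1/N}{\sqrt{h_l}}\Big).
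\label{loop}
\end{equation}
By \Eref{ibpg} and Lemma~\ref{lem:apriori}, the left side is $T_l/s+o(1)$. On
the right we split $\Lambda$ into two groups of terms.

For $j\ge l$ we have $M_jg_l=N\sqrt{h_l}\,\E_j[D_l\sigma]$, and $D_l$ may be
replaced by $S_l$. These terms, together with $\sigma\sigma^\T$, contribute
$\beta S_lT_l+o(1)$.

For $j<l$ the matrix $M_j$ does not depend on $g_l$, so \Eref{ibpg} replaces
$g_l$ by $\sqrt{h_l}\,Y_l$. The vector $M_jY_l$ is the average of
$(Y_l\cdot\sigma')\sigma'$ over the copy $\sigma'$ that defines $R_j$. For
$i\ge l$, the quantity $m_i\cdot\sigma'/N$ is a conditional expectation of
$R_j$. The coefficients in $Y_l$ add up to $\zeta_l$. Hence the $L^2$ norm of
$Y_l\cdot\sigma'/N-\zeta_lq_j$ is at most $Cr_j$, and these errors enter with
the weights $|\omega_j|$. We obtain
\begin{equation}
\frac{T_l}{s}=S_l+\beta S_lT_l
-\beta\zeta_l\sum_{j<l}q_j(T_{j+1}-T_j)+o(1).
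\label{system}
\end{equation}
This also holds for $l=k+1$. To see it, apply \Eref{ibpJ} to
$A=G\sigma\sigma^\T/N$, and replace $M_j\sigma/N$ by $q_jm_j$ in the same way.

Summation by parts bounds the sum in \Eref{system} by $2\max_j|T_j|$. For large
$|z|$ the linear system therefore has an inverse that is bounded in the maximum
norm, uniformly in $k$. It remains to solve it without the error term.

Let $\hat\chi(t)=\int_t^1\hat\zeta$, and put
\[
u(t)=\int_0^t\frac{s\,dr}{(1-\beta\hat\chi(r)s)^2},\qquad
\psi(t)=\frac{\hat\chi(t)s}{1-\beta\hat\chi(t)s}.
\]
Then $\psi'=-\hat\zeta u'$. For $t\in[q_{l-1},q_l]$ we have
$S_l=\zeta_lt+\hat\chi(t)$, and $T_l^*=\zeta_lu(t)+\psi(t)$ does not depend on
$t$. Moreover $T_{j+1}^*-T_j^*=\omega_ju(q_j)$, so that
\[
\sum_{j<l}q_j(T^*_{j+1}-T^*_j)
=\zeta_l\,t\,u(t)-\int_0^t\hat\zeta(r)\,(ru)'\,dr .
\]
Since $\psi/s=\hat\chi+\beta\hat\chi\psi$, the equation for $T_l^*$ reduces to
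\[
\frac us-t-\beta\Big(\hat\chi u+t\psi+\int_0^t\hat\zeta\,(ru)'\,dr\Big)=0 .
\]
The left side vanishes at $t=0$, and its derivative is
$u'(1/s-\beta\hat\chi)-1-\beta\psi=0$. Thus $T^*$ is the solution, and
$T_{k+1}=u(1)+o(1)$ tends to the right side of \Eref{nu}.

By Lemma~\ref{lem:apriori}, the measures $f\mapsto\E\,\sigma\cdot f(J)\sigma/N$
are tight and their limits have compact support. They therefore converge to a
measure $\nu$ that satisfies \Eref{nu}. Lemma~\ref{lem:transfer} and the bound
on $\|J\|$ finish the proof.
\end{proof}

With the Chebyshev polynomials $U_j$ one has
$(z-\lambda)^{-1}=\sum_{j\ge0}U_j(\lambda/2)s^{j+1}$. Equation~(\ref{nu}) is
therefore equivalent to
\begin{equation}
\int U_j(\lambda/2)\,\nu(d\lambda)=(j+1)\beta^j\int_0^1\chi(t)^j\,dt,
\qquad j\ge0.
\label{cheb}
\end{equation}
The case $j=1$ is the usual formula for the energy. Since $\chi$ is monotone
and continuous, these moments determine it. The whole order parameter can thus
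be read, as $N\to\infty$, from one matrix $J$ and one equilibrium
configuration.

\subsection{Phase diagram}

For $0<n\le1$ the \emph{spin-glass phase} is the region $\beta>1$. For $n>1$ it
is the region $q>0$. The remaining points form the paramagnetic phase.

\begin{theorem}
\label{thm:phase}
Let $\beta>0$ and $n>0$, with a unique maximizer in \Eref{RS} if $n>1$. Then
$\theta>1$ if and only if $(\beta,n)$ is in the spin-glass phase. In that phase
there is $q\in(0,1]$ such that $\zeta=n$ on $[0,q)$ and $\beta\chi(q)\le1$.
\end{theorem}

The difficult range is $0<n<1$, where $\zeta$ is not explicit. It is handled by
the following inequality in one variable.

\begin{lemma}
\label{lem:oned}
Let $w$ be a smooth odd function, bounded together with its derivatives.
Suppose that $c=w'$ is positive and nonincreasing on $[0,\infty)$. Put
$U(x)=\int_0^xw$, and let $\langle\cdots\rangle$ be the average for the
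probability measure $\rho\propto e^{U(x)}Dx$. If
$\langle c^2\rangle=\langle w^2\rangle\ge\langle xw\rangle^2$, then
$\langle c'^2\rangle>2\langle c^3\rangle$.
\end{lemma}

\begin{proof}
Put $e_0=\langle w^2\rangle^{1/2}$ and ${\cal N}=\int e^UDx$. Integration by
parts gives
$\langle c\rangle=\langle xw\rangle-\langle w^2\rangle\le e_0(1-e_0)$. Since
$U\le xw$, Jensen's inequality gives
${\cal N}^{-1}=\langle e^{-U}\rangle\ge e^{-e_0}$.

Let ${\cal T}$ be the increasing odd map that sends $Dx$ to $\rho$. We claim
that ${\cal T}'\le{\cal N}$. For $p\in[1/2,1]$, let $I(p)$ be the density of
$\rho$ at its $p$-quantile. Let $I_0(p)$ be the corresponding Gaussian quantity
divided by ${\cal N}$. The claim is that $I\ge I_0$. The two functions have the
same value and zero slope at $1/2$, and both vanish at $1$. They satisfy
\[
II''=-(1-c),\qquad I_0I_0''=-{\cal N}^{-2},
\]
with $c$ evaluated at the quantile. Suppose that $I-I_0$ has a negative minimum
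at $p_0$. At that point $1-c\le{\cal N}^{-2}I/I_0<{\cal N}^{-2}$. By
monotonicity, $1-c<{\cal N}^{-2}$ on all of $[1/2,p_0]$. On this interval
$(I-I_0)''\ge{\cal N}^{-2}(I-I_0)/(II_0)$, with zero initial data. Gronwall's
inequality for the negative part gives $I\ge I_0$ there. This contradiction
proves the claim.

Let $f=c\circ{\cal T}/e_0$. It is even, positive and nonincreasing on
$[0,\infty)$, and $\int f^2Dx=1$. Put
\[
\mu=\int f\,Dx,\qquad y=1-\mu\ge e_0,\qquad {\cal D}=\int f'^2Dx .
\]
If the lemma were false, we would have
\begin{equation}
{\cal D}\le2e_0{\cal N}^2\int f^3Dx\le2ye^{2y}f(0).
\label{false}
\end{equation}
We refute this with three Gaussian inequalities.

Expand $f$ in the normalized even Hermite polynomials. The one of degree $2j$
has squared value $\binom{2j}{j}4^{-j}$ at the origin, and
$\sum_{j\ge1}\binom{2j}{j}4^{-j}/(2j)=\log2<25/36$. This gives the first two
inequalities,
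\begin{equation}
f(0)\le\mu+\tfrac56\sqrt{\cal D},\qquad {\cal D}\ge2(1-\mu^2).
\label{hermite}
\end{equation}
The third is that, for $L>0$ and $p_L=\int_{-L}^LDx$,
\begin{equation}
{\cal D}\ge\gamma_L\Big(1-\frac{\mu^2}{p_L}\Big),\qquad
\gamma_L=\frac{\pi^2}{L^2}+\frac12 .
\label{nash}
\end{equation}
To prove it, let $\phi$ be a nonconstant Neumann eigenfunction of
$-\partial^2+x\partial$ on $[0,L]$. Then $e^{-x^2/4}\phi'$ is a Dirichlet
eigenfunction of $-\partial^2+x^2/4+1/2$ with the same eigenvalue. The Neumann
gap is therefore at least $\gamma_L$. Let $\bar f\le\mu/p_L$ be the Gaussian
mean of $f$ on $[-L,L]$. Outside this interval $f^2\le\bar ff$. Hence
$1\le{\cal D}/\gamma_L+\bar f\mu$, which proves \Eref{nash}.

To contradict \Eref{false} it suffices to show that
\begin{equation}
\frac{\cal D}{\mu+\frac56\sqrt{\cal D}}>2ye^{2y},\qquad 0<y<1.
\label{goal}
\end{equation}
The left side is increasing and concave in ${\cal D}$. On each interval of the
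table below, replace $\mu$ in the denominator by its largest value, and replace
${\cal D}$ by the stated lower bound. The left side becomes concave in $y$,
while the right side is convex. It is enough to compare them at the endpoints.
The table rounds the left side down and the right side up.
\[
\begin{array}{c|l|c|c}
y&\text{lower bound for }{\cal D}&\text{left side}&\text{right side}\\ \hline
{}[0,\,0.09]&\text{\Eref{hermite}}&0,\ \ 0.230&0,\ \ 0.216\\
{}[0.09,\,0.2]&L=1.8,\ \gamma_L>3.546,\ p_L>0.928&0.267,\ \ 0.616&0.216,\ \ 0.597\\
{}[0.2,\,0.34]&L=1.2,\ \gamma_L>7.353,\ p_L>0.769&0.714,\ \ 1.393&0.597,\ \ 1.343
\end{array}
\]
For $y\ge0.34$ take $L=2\mu^2\le0.8712$. Then
$p_L\ge\sqrt{2/\pi}\,L(1-L^2/6)>0.696L$, and \Eref{nash} gives
$\sqrt{\cal D}\ge5/(6\mu^2)$. The left side of \Eref{goal} is thus at least
$\mu^{-2}/(1+1.44\mu^3)>0.7\mu^{-2}$. On the other hand,
$2ye^{2y}(1-y)^2\le e/4<0.68$, the maximum being attained at $y=1/2$. This
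proves \Eref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
For $n=1$ we have $\theta=\beta$, and we take $q=1$.

Let $0<n<1$. We recall standard properties of the Parisi equation
\cite{AC1,AC2,Chen}. The function $\Phi$ is even and smooth in $x$ with bounded
derivatives, $|\Phi_x|<1$ and $\Phi_{xx}>0$. With a Brownian motion $W$, let
$dx_t=\beta^2\zeta\Phi_x\,dt+\beta\,dW_t$ and $x_0=0$. Write
$\langle\cdots\rangle_t$ for averages at $(t,x_t)$, and put
$\Gamma(t)=\langle\Phi_x^2\rangle_t$. Then
\begin{equation}
\Gamma'=\beta^2\langle\Phi_{xx}^2\rangle_t,\qquad
\Gamma''=\beta^4\langle\Phi_{xxx}^2-2\zeta\Phi_{xx}^3\rangle_t,\qquad
\frac{d}{dt}\langle\Phi_{xx}\rangle_t=-\zeta\Gamma',
\label{gamma}
\end{equation}
the last two almost everywhere. The derivative of ${\cal P}$ in the direction
$\tilde\zeta-\zeta$ is
$\frac{\beta^2}{2}\int_0^1(\tilde\zeta-\zeta)(\Gamma-t)\,dt$. We also need that
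$\Phi_{xxx}\le0$ for $x\ge0$. This follows by stopping the martingale
$\Phi_{xxx}\exp(3\beta^2\int\zeta\Phi_{xx}\,dt)$, started at $(t,x)$, when the
diffusion reaches the origin or the time reaches one.

By the formula for the derivative, the measure $d\zeta-n\delta_0$ is supported
on the minimizers of $O(t)=\int_t^1(\Gamma(r)-r)\,dr$. The point $1$ is not a
minimizer, because $\Gamma(1)<1$. At every minimizer $t$, including $t=0$,
\begin{equation}
\Gamma(t)=t,\qquad \Gamma'(t)\le1 .
\label{contact}
\end{equation}
Integrate the last identity of \Eref{gamma} by parts, using
$\langle\Phi_{xx}\rangle_1=1-\Gamma(1)$. This gives
$\langle\Phi_{xx}\rangle_t=\chi(t)$ at $t=0$ and at every minimizer. In
particular, $\Gamma'(0)=\theta^2$.

If $\zeta\equiv1$, then $0$ is a minimizer and $\theta=\beta\le1$. Suppose now
that $\zeta\not\equiv1$, and put $n'=\zeta(0)\ge n$. Since
$\Phi_{xxx}(0,0)=0$, \Eref{gamma} shows that $\Gamma$ is strictly concave near
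zero. By \Eref{contact}, the support of $d\zeta$ has a smallest positive point
$q$. We have $\zeta=n'$ on $[0,q)$, and $\Gamma$ is smooth on $[0,q]$.

We claim that $\Gamma'(0)>1$. Otherwise $\Gamma(t)/t$ attains its maximum over
$[0,q]$ at some $t>0$. By \Eref{contact}, its derivative vanishes there even if
$t=q$. At this point
\begin{equation}
t\Gamma'(t)=\Gamma(t)\ge t\Gamma'(0),\qquad \Gamma''(t)\le0 .
\label{maxpoint}
\end{equation}
Put $\tau=\beta^2t$ and $w(x)=n'\sqrt\tau\,\Phi_x(t,\sqrt\tau x)$. By the
Cole-Hopf formula, $x_t/\sqrt\tau$ has the law $\rho$ of Lemma~\ref{lem:oned}.
By \Eref{gamma}, $\langle\Phi_{xx}+n'\Phi_x^2\rangle_t=\chi(0)$ on the plateau.
It follows that
\[
\big(\langle w^2\rangle,\ \langle c^2\rangle,\ \langle xw\rangle^2,\
\langle c'^2-2c^3\rangle\big)
=n'^2\tau\,\big(\Gamma(t),\ t\Gamma'(t),\ t\Gamma'(0),\ t^2\Gamma''(t)\big).
\]
Thus \Eref{maxpoint} contradicts Lemma~\ref{lem:oned}, and the claim follows.
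Consequently $\beta\ge\theta>1$. Also, $0$ is not a minimizer of $O$, so that
$n'=n$. The two alternatives for $\zeta$ therefore correspond exactly to
$\beta\le1$ and $\beta>1$.

To bound $\chi(q)$, put $\tau=\beta^2q$ and $V(x)=x^2/(2\tau)-n\Phi(q,x)$. For
the density proportional to $e^{-V}$, integration by parts and the
Cauchy-Schwarz inequality give
\begin{equation}
\chi(q)^2=\langle\Phi_{xx}\rangle^2=\langle\Phi_xV'\rangle^2
\le\langle\Phi_x^2\rangle\langle V''\rangle\le\frac q\tau=\beta^{-2}.
\label{CR}
\end{equation}

Finally let $n>1$. For the density proportional to
$e^{-x^2/(2\beta^2q)}\cosh^nx$, the derivative of \Eref{RS} in $q$ is
$\beta^2(n-1)(\langle\tanh^2x\rangle-q)/2$. If the maximizer is zero, expansion
at small $q$ shows that $\theta=\beta\le1$. If it is positive, then
$q=\langle\tanh^2x\rangle$ and \Eref{CR} applies. Moreover
$q<\langle x\tanh x\rangle=\beta^2q\chi(0)$. Since $\chi(0)\ge1$, this gives
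$\theta>1$.
\end{proof}

\subsection{The isolated eigenvalue}

We can now describe the edge of the spectrum.

\begin{theorem}
\label{thm:outlier}
Let $\beta>0$ and $n>0$, with a unique maximizer in \Eref{RS} if $n>1$. The
following limits hold exponentially. In both phases, $\lambda_2\to2$ and
$\lambda_N\to-2$. In the paramagnetic phase, $\lambda_1\to2$. In the
spin-glass phase,
\begin{equation}
\lambda_1\to\theta+\frac1\theta>2,\qquad
\frac{(\sigma\cdot v)^2}{N}\to\frac{\theta-1/\theta}{n\beta}>0 .
\label{main}
\end{equation}
\end{theorem}

\begin{proof}
If $\theta\le1$, the right side of \Eref{nu} is analytic off $[-2,2]$, and
$\nu$ is supported in that interval. If $\theta>1$, take $q$ from
Theorem~\ref{thm:phase}. The right side of \Eref{nu} then equals
\[
\frac1{n\beta}\frac{\theta s}{1-\theta s}
-\frac1n\frac{\chi(q)s}{1-\beta\chi(q)s}
+\int_q^1\frac{s\,dt}{(1-\beta\chi(t)s)^2}.
\]
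The last two terms are analytic off $[-2,2]$, because $\beta\chi(q)\le1$. The
first has a simple pole at $\lambda_*=\theta+1/\theta$. Outside $[-2,2]$, the
measure $\nu$ thus consists of one atom at $\lambda_*$, with mass
$(\theta-1/\theta)/(n\beta)$.

It remains to count the eigenvalues, including any that the spins might not
see. Let $f$ be smooth with compact support outside $[-2-3\kappa,2+3\kappa]$.
In an ensemble from Lemma~\ref{lem:aux}, apply \Eref{ibpJ} to $A=f(J)$. Since
$\E_0\Lambda=\zeta_0\E_0\sigma\sigma^\T$, we get
\[
\E\sum_i\lambda_if(\lambda_i)
=\frac1N\E\sum_{i,j}\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}
+\frac{b\zeta_0}{N}\E\,\sigma\cdot f(J)\sigma+o(1).
\]
Pairs with both eigenvalues outside $[-2-\kappa,2+\kappa]$ contribute
$O(\E K_\kappa^2/N)$. By Lemma~\ref{lem:apriori}, the remaining pairs
contribute $2\E\sum_if(\lambda_i)s(\lambda_i)+o(1)$. The proof of
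Theorem~\ref{thm:nu} gives the last term, and hence
\[
\E\sum_if(\lambda_i)\big(\lambda_i-2s(\lambda_i)\big)\to n\beta\int f\,d\nu .
\]
The factor $\lambda-2s(\lambda)$ does not vanish for $|\lambda|>2$, and it
equals $\theta-1/\theta$ at $\lambda_*$. Dividing $f$ by it, we find that
$\E\tr f(J)$ tends to $f(\lambda_*)$ if $\theta>1$ and to zero otherwise. By
Lemma~\ref{lem:transfer}, $\tr f(J)$ has the same limit exponentially.

Together with Lemma~\ref{lem:apriori}, this proves the statements about the
eigenvalues. For the overlap, apply Theorem~\ref{thm:nu} to a function
supported in $(2,\infty)$ and equal to one near $\lambda_*$. Up to
exponentially small probability, $f(J)=vv^\T$.
\end{proof}

For $\beta>1$ the isolated eigenvalue is present at every $n>0$, however small.
Replica symmetry breaking does not produce further ones. Apart from an
exponentially small weight, the Gibbs measure lies in two thin slabs
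perpendicular to $v$, which are exchanged by the global spin flip.

The theorem also describes how a large value of $Z$ comes about in the quenched
model. For $\beta>1$, let $x$ lie strictly between $\varphi(\beta,0)$ and the
left derivative of $n\varphi(\beta,n)$ at $n=1$. It is known that
\begin{equation}
\lim_{N\to\infty}\frac1N\log P_0(\log Z\ge Nx)
=\min_{0\le n\le1}n\big(\varphi(\beta,n)-x\big),
\label{tail}
\end{equation}
with a unique minimizer $n_x\in(0,1)$. See Ref.~\cite{Tal07}, and Sec.~1.2 and
Theorem~1(c) of Ref.~\cite{Pei}.

\begin{corollary}
For such $\beta$ and $x$, draw $J$ from $P_0$ conditioned on $\log Z\ge Nx$,
and draw $\sigma$ from its Gibbs measure. Then the conclusions of
Theorems~\ref{thm:nu} and \ref{thm:outlier} hold with $n=n_x$. In particular,
exactly one eigenvalue leaves the semicircle.
\end{corollary}

\begin{proof}
By \Eref{tail}, the density of this law with respect to $\mathbb P_{n_x}$ is at
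most $e^{o(N)}$.
\end{proof}

\subsection{Frustration}

A triangle is frustrated when the product of its three interactions is
negative. The sum of these products has mean zero in the quenched model, and a
positive mean indicates that frustration has been removed. Let $[\cdots]_n$ be
the average for $\mathbb P_n$.

\begin{theorem}
\label{thm:frust}
Under the assumptions of Theorem~\ref{thm:outlier},
\begin{equation}
\lim_{N\to\infty}\Big[\sum_{i<j<k}J_{ij}J_{jk}J_{ki}\Big]_n
=\frac{n\beta^3}{2}\int_0^1\chi(t)^2\,dt .
\label{frust}
\end{equation}
\end{theorem}

\begin{proof}
Let $J^\circ$ be the off-diagonal part of $J$. Sum over ordered triples of
distinct indices, and integrate by parts in $J_{ij}$. This gives
\[
6\Big[\sum_{i<j<k}J_{ij}J_{jk}J_{ki}\Big]_n
=\frac{n\beta}{N}\big[\sigma\cdot(J^\circ)^2\sigma-\tr(J^\circ)^2\big]_n .
\]
Under $\mathbb P_n$ the diagonal entries are independent Gaussians with mean
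$n\beta/N$ and variance $2/N$. We may therefore replace $J^\circ$ by $J$. By
Theorem~\ref{thm:nu} and Lemma~\ref{lem:apriori}, the right side tends to
$n\beta\int(\lambda^2-1)\,d\nu$. Equation~(\ref{cheb}) with $j=2$ completes the
proof.
\end{proof}

When the order parameter is RS, the right side of \Eref{frust} is
\[
\frac{\beta^3}{6}\big\{(1+(n-1)q)^3+(n-1)(1-q)^3\big\}.
\]
This is the expression of Ref.~\cite{SH} for the spin-glass subsystem, up to
the factor that counts the orderings of a triangle. Its first term is
$\theta^3/6$. The leading eigenvalue of the replica matrix in that expression
thus determines an actual eigenvalue of $J$.

\section{Summary and discussion}
\label{sec:summary}

We have determined the isolated spectrum of the partially annealed interactions
in the zero-field Gaussian SK model, for all $n>0$ away from coexistence points
at $n>1$. The transition of the spins is also a transition of a single sample
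of the interactions. In the paramagnetic phase the spectrum has no isolated
point. In the spin-glass phase it has exactly one, and all equilibrium states
project equally, up to sign, on its eigenvector. No pattern was put into the
Hamiltonian. The feedback from the spins creates one, and diagonalizing $J$
recovers it.

The order parameter plays two roles. Its integral fixes the isolated
eigenvalue, and its first plateau supplies the weight of the eigenvector. The
remaining part, which describes the hierarchy of states, contributes to $\nu$
only inside the semicircle. The same formula covers RS and broken phases, and
so does the formula for the frustration.

These are equilibrium statements. They exhibit the preferred direction that a
funnel-shaped landscape would require, but they do not show that a local
dynamics follows it quickly. They also concern one species of spins. For the
coupled model of Ref.~\cite{SH} the covariance is not convex, so the sum rule
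(\ref{sumrule}) loses its sign. A replacement for that step would be needed to
decide when the eigenvector created by partial annealing aligns with an
embedded pattern.

\begin{thebibliography}{99}

\bibitem{PCS} R. W. Penney, A. C. C. Coolen, and D. Sherrington,
J. Phys. A \textbf{26}, 3681 (1993).

\bibitem{DFM} V. Dotsenko, S. Franz, and M. M\'ezard,
J. Phys. A \textbf{27}, 2351 (1994).

\bibitem{SHK} A. Sakata, K. Hukushima, and K. Kaneko,
Phys. Rev. Lett. \textbf{102}, 148101 (2009).

\bibitem{SH} A. Sakata and K. Hukushima, \emph{Partial annealing of a coupled
mean-field spin-glass model with an embedded pattern}, arXiv:1010.5346.

\bibitem{Guerra} F. Guerra, Commun. Math. Phys. \textbf{233}, 1 (2003).

\bibitem{Tal06} M. Talagrand, Ann. of Math. \textbf{163}, 221 (2006).

\bibitem{Tal07} M. Talagrand, \emph{Large deviations, Guerra's and A.S.S.
schemes, and the Parisi hypothesis}, J. Stat. Phys. \textbf{126}, 837 (2007).

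\bibitem{CM} P. Contucci and E. Mingione,
Commun. Math. Phys. \textbf{368}, 1323 (2019).

\bibitem{CGKLM} H.-B. Chen, A. Guionnet, J. Ko, B. Lacroix-A-Chez-Toine, and
J.-C. Mourrat, \emph{One-sided large deviations for the ground-state energy of
spin glasses}, arXiv:2603.06368.

\bibitem{Lopatto} P. Lopatto, \emph{Full replica symmetry breaking in the
Sherrington-Kirkpatrick model}, arXiv:2607.11756.

\bibitem{Pei} Y. R. Pei, \emph{Upper deviations of the Sherrington-Kirkpatrick
free energy: the fifth-order law and the onset of constrained Parisi measures},
arXiv:2610.06480.

\bibitem{AL} P. M. Aronow and P. Lopatto, \emph{Overlap structure of mixed even
$p$-spin models}, arXiv:2609.17442.

\bibitem{Boursier} J. Boursier, \emph{Large deviations for the maximum of the
generalized TAP free energy}, arXiv:2607.29330.

\bibitem{PeiTAP} Y. R. Pei, \emph{TAP states at upper deviations of the free
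energy: existence, localization and marginal stability in Ising spin glasses},
arXiv:2610.06490.

\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e,
Ann. Probab. \textbf{33}, 1643 (2005).

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi,
Adv. Math. \textbf{227}, 494 (2011).

\bibitem{FK} L. Foini and J. Kurchan, \emph{Annealed averages in spin and
matrix models}, arXiv:2104.04363.

\bibitem{Tulinski} T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco, and
R. Monasson, \emph{Replica theory of spherical Boltzmann machine ensembles},
arXiv:2604.17936.

\bibitem{GG} S. Ghirlanda and F. Guerra, J. Phys. A \textbf{31}, 9149 (1998).

\bibitem{AGZ} G. W. Anderson, A. Guionnet, and O. Zeitouni, \emph{An
Introduction to Random Matrices} (Cambridge University Press, 2010).

\bibitem{OAI} OpenAI, \emph{All-temperature pressure for orthogonally invariant
Ising spin glasses}, preprint (2026), github.com/openai/math.

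\bibitem{AC2} A. Auffinger and W.-K. Chen,
Commun. Math. Phys. \textbf{335}, 1429 (2015).

\bibitem{AC1} A. Auffinger and W.-K. Chen,
Probab. Theory Relat. Fields \textbf{161}, 817 (2015).

\bibitem{Chen} W.-K. Chen, Ann. Probab. \textbf{45}, 3929 (2017).

\end{thebibliography}

\end{document}
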